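# Exact Local Efficiency Bounds for Ultrahigh Dimensional Structured Multiple-Index Models With Isotropic Gaussian Covariates

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine the local asymptotic minimax variance of a smooth real functional in a regular structured multiple-index model. The $p$ high-dimensional covariates are independent standard normal variables, of which at most $s$ are active. Both $s$ and $\log p$ grow as powers of the sample size $n$, and there is no minimum signal condition. When $s\log p\ll\sqrt n$, the answer is the classical semiparametric bound. When $\sqrt n\ll s\log p\ll n$, it is the bound of a model whose indices carry a small Gaussian measurement error of unknown covariance. When $s\log p\gg n$, it is the bound of a model in which the high-dimensional part of the indices is latent. These lower bounds hold for all estimators. When finite, and under a symmetry condition, they are attained by estimators that are tuned to the base point but not to the sparse coefficients. We also prove a second, possibly larger, bound for low-degree polynomial estimators. Away from critical exponents, a polynomial-time estimator attains it in the same sense if $s\log p\ll\sqrt n$ or if there is one high-dimensional index. In the middle regime, a nonzero logistic coefficient remains root-$n$ estimable with an explicitly inflated variance, whereas a nonzero probit coefficient does not. In stochastic frontier models, mean inefficiency can be root-$n$ estimable although no low-degree estimator has that rate.

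*Key words and phrases:* High-dimensional covariates, Local asymptotic minimaxity, Low-degree polynomials, Measurement error, Semiparametric efficiency, Structured multiple-index models.

## 1. Introduction

Index models allow a response to depend on very many covariates without fixing the shape of the dependence. Lin et al. (2023) introduced the structured multiple-index model (SMIM)

$$Y=m\{f_1(X'\beta_1),\ldots,f_d(X'\beta_d),\varepsilon\},\tag{1.1}$$

in which the link $m$ is known, while the functions $f_j$ and the sparse vectors $\beta_j$ are not. It covers generalized additive-index models, index heteroscedastic models and multiple-index stochastic frontiers. They constructed a penalized estimator that attains the information bound of Bickel et al. (1993). Their theory requires a minimum signal strength and $s=o(n^{1/3})$, and it concerns a local maximizer of a nonconvex criterion.

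Two questions lie behind that work. What is the smallest attainable variance when the model is less sparse and its coefficients may be small? Can this variance be reached with a polynomial amount of computation? We study both for isotropic Gaussian covariates. Throughout, $\ll$ and $\gg$ indicate a gap of a power of $n$.

For the first question, the answer is the classical bound of one of three fixed-dimensional models (Theorem 1).

| Regime | The high-dimensional part of the indices acts as if it were |
|---|---|
| $s\log p\ll\sqrt n$ | observed, up to an unknown rotation |
| $\sqrt n\ll s\log p\ll n$ | observed, up to rotation, with a small Gaussian error of unknown covariance |
| $s\log p\gg n$ | unobserved |

The middle row is our main finding. Coefficients too small to be detected add up to a Gaussian error in the indices. Its covariance vanishes asymptotically, but too slowly to be ignored, so it becomes a nuisance parameter. Depending on the link and the functional, the classical bound then stays the same, rises to a larger finite value, or becomes infinite.

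For the second question, let $k\ge1$ satisfy $s^k\log p\ll n\ll s^{k+1}\log p$. Inverse regression moments of order at most $k$, used repeatedly, reveal a certain subspace of the index space. Low-degree polynomial estimators cannot beat the bound of the model in which all remaining directions are latent. A polynomial-time estimator attains that bound in a range that includes $s\log p\ll\sqrt n$ and all models with one high-dimensional index (Theorem 2).

Efficiency theory for sparse models was developed by Zhang and Zhang (2014), van de Geer et al. (2014) and Janková and van de Geer (2018), mainly for $s\log p=o(\sqrt n)$. For linear regression with a known Gaussian design, Javanmard and Montanari (2018) and Bellec and Zhang (2022) showed that inference on a coefficient survives beyond this threshold. Eftekhari et al. (2021) treated single-index models under symmetric designs. Lower bounds of order $s\log p/n$ appear in Cai and Guo (2017), Verzelen and Gassiat (2018) and Cai et al. (2023). They hide small coefficients at random positions, as in Ingster et al. (2010), and we use the same device. To our knowledge, the exact constant for general index models beyond the threshold is new, as is the existence of a finite bound above the classical one.

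On the computational side, our subspace is a stage of the leap decomposition of Damian et al. (2025), which extends the generative exponent of Damian et al. (2024); see also Diakonikolas et al. (2025). The sample size $s^k$ for a sparse single index appears in Chen et al. (2026). Xie and Huang (2026) study computational barriers for testing linear functionals in sparse regression. These works concern rates and sample complexity, whereas Theorem 2 concerns the asymptotic variance.

Attainment is meant locally. The estimator may use the base point of the low-dimensional parameter, and it must have the same limit law under all local perturbations of that point and for all sparse coefficients. This distinction matters even in fixed dimension (Ritov and Bickel, 1990). For logistic regression we also give a fully data-driven estimator.

Section 2 defines the bounds and the estimator. Section 3 states the main results, and Section 4 evaluates them in three models. Section 5 lists what remains open. Proofs are in the Appendix.

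## 2. Estimation procedure

### 2.1 Setting and reduced models

Write $X=(Z',W')'$, where $Z$ holds a fixed number of covariates of individual interest and $W\in\mathbb R^p$ holds the rest. Let the columns of $B$ be an orthonormal basis for the span of the $W$-parts of $\beta_1,\ldots,\beta_d$. Then

$$X'\beta_j=Z'\vartheta_j+U'c_j,\qquad U=B'W\in\mathbb R^r .$$

The dimension $r$ is fixed. The matrix $B$ ranges over the set $\mathcal B_n$ of all $p\times r$ matrices with $B'B=I$ and at most $s$ nonzero rows. Supports may overlap, and nonzero entries may be arbitrarily small.

Let $\eta$ collect the $f_j$, $\vartheta_j$, $c_j$ and, if it is unknown, the law of $\varepsilon$. We estimate a real functional $\theta(\eta)$ from $n$ independent observations. Let $q_\eta(y\mid z,u)$ be the conditional density of $Y$. Let $\mu$ be the product of its dominating measure and the law of $(Z,U)$. Unmarked expectations refer to a base point $\eta_0$, and $\nabla$ acts on $u$.

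**(C1)** The law of $Z$ is fixed, and $W\sim N(0,I_p)$ is independent of $Z$. Moreover, $s=n^{a+o(1)}$ and $\log p=n^{b+o(1)}$ with $a,b\in(0,1)$.

**(C2)** To each $h$ in a linear space $\mathcal H$ corresponds a path $\eta_{t,h}$, $t\ge0$, with densities $q_{t,h}$, such that

$$\big\|\sqrt{q_{t,h}}-\sqrt{q_0}-\tfrac t2g_h\sqrt{q_0}\big\|_{L^2(\mu)}=o(t),\qquad \theta(\eta_{t,h})=\theta_0+t\dot\theta_h+o(t).$$

The score $g_h$ and the derivative $\dot\theta_h$ are linear in $h$.

**(C3)** The densities are positive and twice continuously differentiable in $u$. For each $h$, $\limsup_{t\to0}E_{\eta_{t,h}}\|\nabla\log q_{t,h}\|^2<\infty$. Under $\eta_0$, both $(1+\|U\|)\|\nabla q_0\|/q_0$ and $\|\nabla^2q_0\|/q_0$ are square integrable.

**(C4)** Under $\eta_0$, there is no unit vector $e$ for which $e'U$ is independent of $(Y,Z,U-ee'U)$.

Condition (C4) says that no direction of $U$ is redundant.

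For an $r\times r$ matrix $A$, define

$$\gamma_A=\{u'A\nabla q_0-\operatorname{tr}(A\nabla^2q_0)\}/q_0 .\tag{2.2}$$

A skew-symmetric $A$ gives the score of a rotation of $U$. A negative definite symmetric $A$ gives the score of a small measurement error, of the kind studied by Chesher (1991).

For a subspace $V\subset\mathbb R^r$ of dimension $v$, let $\Pi_V$ be the orthogonal projection. Let $U_V$ and $U_\perp$ be the coordinates of $U$ in orthonormal bases of $V$ and $V^\perp$. Put

$$\mathfrak A(V)=\begin{cases}\{A:A=\Pi_VA\Pi_V,\ A'=-A\},&a+b<1/2,\\ \{A:A=\Pi_VA\Pi_V\},&a+b>1/2.\end{cases}$$

Every bound in this paper has the form

$$\sigma^2(V)=\sup_{h\in\mathcal H,\ A\in\mathfrak A(V)}\frac{\dot\theta_h^2}{E\big[\{E(g_h+\gamma_A\mid Y,Z,U_V)\}^2\big]}\in[0,\infty],\tag{2.3}$$

with $0/0=0$. If it is finite, the Riesz theorem gives a unique $\psi(Y,Z,U_V)$ in the closure of these conditional scores such that

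$$E\psi g_h=\dot\theta_h,\qquad E\psi\gamma_A=0\quad(A\in\mathfrak A(V)),\qquad E\psi^2=\sigma^2(V).$$

Let $\mathcal G_V$ be the group of orthogonal $v\times v$ matrices $R$ for which $(Y,Z,RU_V)$ has the law of $(Y,Z,U_V)$. We call $V$ *admissible* if $\sigma^2(V)<\infty$ and $\psi$ is invariant under $\mathcal G_V$. Invariance is automatic if $\mathcal G_V$ is trivial. By uniqueness of $\psi$, it also holds if $\mathcal G_V$ maps conditional scores to conditional scores with the same $\dot\theta$. The condition excludes, for example, functionals that depend on an unidentified sign of an index.

Finally, call $V$ *$k$-closed* if the conditional moments of $U_\perp$ given $(Y,Z,U_V)$ are those of a standard normal vector up to order $k$. Lemma 1 shows that there is a smallest such subspace, which we denote by $V_k$.

### 2.2 Estimation of the index space

Define Hermite tensors by $\exp(t'x-\|t\|^2/2)=\sum_\nu\mathbf H_\nu(x)[t,\ldots,t]/\nu!$. For the indicator $\tau$ of a rectangle, put

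$$\mathcal T_{\tau,\nu}=E\{\tau(Y,Z)\mathbf H_\nu(U)\}.$$

Let $\Phi_j(V)$ be the span of all vectors $\mathcal T_{\tau,\nu}[w_1,\ldots,w_{\nu-1},\cdot]$ in which at most $j-1$ of the $w_i$ lie outside $V$. Fix a finite dictionary $\mathcal D$ of pairs $(\tau,\nu)$, $\nu\ge1$, large enough to generate each of the finitely many such spans used below.

A *frame* is a matrix $F$ with $p$ rows and $F'F=I$. Its error for $V$ is $\|FF'-B\Pi_VB'\|$. Each step below uses a fresh batch of $n_0=\lfloor n/\log n\rfloor$ observations.

A *round of order $j$* turns a frame $F$ for $V$ into a frame for $\Phi_j(V)$ as follows.

1. For each $(\tau,\nu)\in\mathcal D$, fill the last $\min(j,\nu)$ slots of $\tau(Y,Z)\mathbf H_\nu(W)$ with coordinate vectors and the other slots with columns of $F$, in all possible ways.
2. Estimate each expectation by the median of $\lceil C\log p\rceil$ group means. Set to zero the estimates of absolute value at most $C'(\log p/n_0)^{1/2}$. Here $C$ and $C'$ are large constants.
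3. Arrange the results in a matrix $\widehat\Gamma$ whose $p$ rows correspond to the last slot. Return its leading $\dim\Phi_j(V)$ left singular vectors.

**Step I (search).** To estimate $V_k$, start from the empty frame and perform $r$ rounds of order $k$.

To estimate $\mathbb R^r$ with no limit on time, take instead a minimal $1/n$-net of $\mathcal B_n$. For each $F$ in it, estimate $E\tau\mathbf H_\nu(F'W)$ by medians of $\lceil Cs\log p\rceil$ group means. Choose the $F$ that maximizes the sum over $\mathcal D$ of the squared norms of these estimates.

**Step II (refinement).** Perform a sufficiently large fixed number of rounds of order one.

### 2.3 One-step estimation

Let $F$ be the resulting frame for an admissible $V$. Approximate $\psi$ by functions

$$\psi_J(y,z,u)=w_J\big[\{\tau(y,z)\mathbf H_\nu(u)\}_{(\tau,\nu)\in\mathcal D_J}\big],$$

where $\mathcal D_J$ is a finite dictionary, now with $\nu\ge0$, and $w_J$ is linear. Section A.3 specifies this choice.

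Let $\mathbf t_0$ be the collection of tensors $E\tau\mathbf H_\nu(U_V)$ over $\mathcal D_J$. Let $\widehat{\mathbf t}$ be the collection of sample means of $\tau\mathbf H_\nu(F'W)$ over the unused observations. A $v\times v$ matrix $M$ acts on such a collection by applying $M^{\otimes\nu}$ to each tensor. We write this action as $M\cdot\mathbf t$.

**Step III.** Let $\widehat M$ minimize $\|M^{-1}\cdot\widehat{\mathbf t}-\mathbf t_0\|$ to within $1/n$. The minimum is over orthogonal $M$ if $a+b<1/2$, and over $\|M'M-I\|\le1/\log n$ otherwise. Set

$$\widehat\theta=\theta_0+w_J(\widehat M^{-1}\cdot\widehat{\mathbf t}-\mathbf t_0),\tag{2.4}$$

where $J=J_n\to\infty$ slowly. For $V=\{0\}$ no frame is needed, and $\widehat\theta$ is $\theta_0$ plus the sample mean of $\psi_J(Y,Z)$.

The matrix $\widehat M$ corrects both the orientation of the frame and the attenuation caused by its error. The tuning quantities depend on $\eta_0$ and $(n,p,s)$, but not on $B$. We count arithmetic operations with these quantities given.

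## 3. Asymptotic properties

Conditions (C1)–(C4) are assumed throughout. Put $\epsilon_j=(s^j\log p/n_0)^{1/2}$.

**Proposition 1.** *Under $\eta_0$, with probability tending to one uniformly over $\mathcal B_n$, Steps I and II return a frame with error $O(\epsilon_1)$ in each of the following cases:*

*(a) $V=V_k$, where $k\ge1$ and $ka+b<1$;*

*(b) $V=\mathbb R^r$, $a+b<1$, and the exhaustive search is used.*

Write $\theta_{n,h}=\theta(\eta_{n^{-1/2},h})$, and let $E_{n,h,B}$ denote expectation under $(\eta_{n^{-1/2},h},B)$. For an estimator sequence $T$ and $0<K\le\infty$, define

$$\mathcal R_K(T)=\sup_{I\subset\mathcal H\text{ finite}}\ \liminf_{n\to\infty}\ \max_{h\in I}\ \sup_{B\in\mathcal B_n}E_{n,h,B}\{n(T-\theta_{n,h})^2\wedge K\}.$$

We say that $T$ *attains* $\sigma^2$ if $\sqrt n(T-\theta_{n,h})\to N(0,\sigma^2)$ in distribution for every $h$ and every sequence $B_n\in\mathcal B_n$. Below, $\zeta$ is a standard normal variable.

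**Theorem 1.** *Suppose $a+b\notin\{1/2,1\}$. Let $V=\mathbb R^r$ if $a+b<1$, and $V=\{0\}$ if $a+b>1$.*

*(a) Every estimator satisfies $\mathcal R_K(T)\ge E\{\sigma^2(V)\zeta^2\wedge K\}$ for every $K$.*

*(b) If $V$ is admissible, the estimator (2.4) attains $\sigma^2(V)$. It therefore gives equality in (a) for every finite $K$.*

**Remark 1.** For $a+b<1/2$, $\sigma^2(\mathbb R^r)$ is the bound of Bickel et al. (1993) in the oracle model with known support. Indeed, a perturbation of $B$ splits into a rotation and a part orthogonal to $B$. The score of the latter has conditional mean zero given $(Y,Z,U)$. At $a+b=1/2$, the scores (2.2) with symmetric $A$ enter the tangent space, and the oracle bound can cease to be attainable.

We now restrict computation. An estimator has *degree $D$* if it is a polynomial of total degree at most $D$ in the last $\lfloor p/2\rfloor$ coordinates of $W_1,\ldots,W_n$. Its coefficients may be arbitrary measurable functions of all other data. This class contains every polynomial of degree $D$ in the $W_i$ whose coefficients depend on the $(Y_i,Z_i)$.

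**Theorem 2.** *Suppose $a+b<1$, $a+b\ne1/2$ and $k\ge1$.*

*(a) If $(k+1)a+b>1$, there is $\kappa>0$ such that every estimator of degree $n^\kappa\log p$ satisfies*

$$\mathcal R_\infty(T)\ge\sigma^2(V_k).$$

*(b) Suppose $ka+b<1$ and $V_k$ is admissible. Suppose also that $V_k\in\{\{0\},\mathbb R^r\}$ or $(k+1)(1-a-b)>1$. Then the estimator (2.4) attains $\sigma^2(V_k)$ in time polynomial in $n$ and $p$.*

The last condition in (b) always holds if $a+b<1/2$ or $r=1$. When $(1-b)/a$ is not an integer, the two parts meet at $k=\lfloor(1-b)/a\rfloor$.

**Remark 2.** Polynomials of degree somewhat above $\log p$ are a standard proxy for polynomial-time algorithms (Kunisky et al., 2019; Schramm and Wein, 2022). Part (a) is unconditional for the stated class and for quadratic loss. For general algorithms it is evidence rather than proof. The estimator in (b) need not belong to that class.

## 4. Applications

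In all three examples $r=1$, so $\mathfrak A(\mathbb R)$ is $\{0\}$ or $\mathbb R$.

### 4.1 Binary regression

Let $P(Y=1\mid X)=G(S)$, where $S=\vartheta Z+cU$ and $Z\sim N(0,1)$. The unknowns are $\vartheta$, $c$ and $B$, and the target is the single coefficient $\theta=\vartheta$. Assume that $\vartheta\ne0$ and $c>0$ at the base point.

**Corollary 1.** *(a) For the logistic link, with $a+b<1$ and $a+b\neq1/2$, the bound of Theorem 1 is*

$$\frac{c^2}{(\vartheta^2+c^2)\,EG'(S)}+\frac{\varrho\,\vartheta^2}{E\{G'(S)S^2\}}.\tag{4.5}$$

*Here $\varrho=1$ if $a+b<1/2$, and otherwise*

$$\varrho=\left[1-\frac{[E\{G'(S)S\tanh(S/2)\}]^2}{E\{G'(S)S^2\}\,E\{G'(S)\tanh^2(S/2)\}}\right]^{-1}\in(1,\infty).$$

*The bound is attained in polynomial time.*

*(b) For the probit link, the bound is finite if $a+b<1/2$ and infinite if $1/2<a+b<1$.*

The inflation is substantial: $\varrho\to\pi^2/(\pi^2-9)\approx11.3$ as $\vartheta^2+c^2\to\infty$.

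**Remark 3.** In the logistic case the base point need not be known. Threshold and normalize the mean of $YW$ over one batch to obtain $F$. Given $F$, the other observations satisfy exactly

$$P(Y=1\mid Z,F'W)=G_\omega(\vartheta Z+\tilde cF'W),\qquad G_\omega(x)=EG(x+\sqrt\omega\,\zeta),$$

where $\tilde c=cF'B$, and $\omega=c^2-\tilde c^2$ tends to zero polynomially fast. Extend $G_\omega$ to small negative $\omega$ by $G+\omega G''/2+\omega^2G''''/8$. This is a regular three-parameter family, and its Fisher bound for $\vartheta$ at $\omega=0$ is (4.5) with the larger $\varrho$. By ordinary likelihood theory, maximizing its likelihood within $1/\log n$ of the usual logistic fit attains that bound.

### 4.2 Heteroscedastic and stochastic frontier models

Consider

$$Y=f_1(Z'\vartheta_1)+f_2(U)\varepsilon,\tag{4.6}$$

$$Y=f_1(Z'\vartheta_1)-f_2(U)|\zeta|+f_3(Z'\vartheta_3)\varepsilon,\tag{4.7}$$

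where $\zeta$ and $\varepsilon$ are independent standard normal variables, independent of $X$. Let $Z$ be bounded, and let the $f_j$ be bounded with two bounded continuous derivatives. Assume that $f_2$ and $f_3$ are bounded below by a positive constant, and that $f_2$ is not constant. The space $\mathcal H$ perturbs the $\vartheta_j$, and perturbs the $f_j$ by functions of the same smoothness.

**Corollary 2.** *Suppose $a+b<1$ and $a+b\ne1/2$.*

*(a) In (4.6), let $\theta$ depend only on $(f_1,\vartheta_1)$, with bound $\sigma_1^2\in(0,\infty)$ under unit error variance. Let $\mathcal I$ be the Fisher information for location of $f_2(U)\varepsilon$. Then*

$$\sigma^2(\mathbb R)=\sigma_1^2/Ef_2^{-2}(U)<\sigma_1^2/\mathcal I=\sigma^2(\{0\}).$$

*(b) In (4.7), let $\theta=Ef_2(U)$, which is proportional to mean inefficiency. Then $\sigma^2(\mathbb R)<\infty$ and $\sigma^2(\{0\})=\infty$.*

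*In both cases $\mathbb R$ is admissible.*

If $f_2$ is even, then $E(U\mid Y,Z)=0$, so $V_1=\{0\}$. In the range $a+b<1<2a+b$, low-degree estimators therefore lose at least a constant factor in (4.6). In (4.7) they lose the root-$n$ rate, although an unrestricted estimator has it.

The same can happen at any $a+b<1$, $a+b\neq 1/2$. For every $k$, Damian et al. (2024) construct a nonconstant smooth function, bounded together with its derivatives, given whose value $U$ has normal moments up to order $k$. Adding a constant gives an $f_2$ with $V_k=\{0\}$.

## 5. Concluding Remarks

The oracle bound of a sparse index model can fail for two separate reasons. Undetectable coefficients create measurement error, which affects every estimator. Directions that are hard to find act as latent variables for low-degree estimators. Formula (2.3) accounts for both.

Several cases remain open. We have not treated the critical exponents, correlated or unknown designs, or attainment without tuning when the $f_j$ are nonparametric. Theorem 2 gives only a lower bound when $V_k$ is a proper nonzero subspace and $(k+1)(1-a-b)\le1$. In that range, leakage from hidden directions into the estimated frame may create further nuisance parameters.

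## Appendix

Throughout, $C$ denotes a constant that does not depend on $n$ or $B$. For a given $V$ we rotate coordinates so that $U=(U_V',U_\perp')'$ and $B=(B_V,B_\perp)$. This leaves $\mathcal B_n$ unchanged.

### A.1 Preliminaries

The generating function gives, for every frame $F$,

$$E\{\mathbf H_\nu(W)\mid Y,Z,U\}=B^{\otimes\nu}\mathbf H_\nu(U),\qquad \mathbf H_\nu(F'W)=(F')^{\otimes\nu}\mathbf H_\nu(W).\tag{A.1}$$

It also gives $E\,\mathbf H_\nu(W)[w_1,\ldots,w_\nu]^2\le\nu!\prod_i\|w_i\|^2$.

Products of the indicators $\tau(Y,Z)$ with polynomials in $U_V$ span a dense subspace of $L^2(Y,Z,U_V)$. Indeed, if $g$ is orthogonal to all of them, series expansion gives $E(g\tau e^{it'U_V})=0$ for all $\tau$ and $t$, so $g=0$. By the same expansion, the tensors $E\tau\mathbf H_\nu(U_V)$ determine the law of $(Y,Z,U_V)$.

**Lemma 1.** *For $k\ge1$, the iterates of $\Phi_k$ from $\{0\}$ reach the smallest $k$-closed subspace $V_k$ in at most $r$ steps. Moreover, $\Phi_1(V_k)=V_k$ and $\Phi_1(\mathbb R^r)=\mathbb R^r$.*

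*Proof.* By density, $V$ is $k$-closed if and only if

$$\mathcal T_{\tau,\nu}[w_1,\ldots,w_\nu]=0\ \text{ whenever between $1$ and $k$ of the $w_i$ lie in $V^\perp$ and the rest in $V$.}\tag{A.2}$$

By multilinearity, this is equivalent to $\Phi_k(V)\subset V$. Since $\Phi_k$ is monotone, its iterates increase, remain in every $k$-closed subspace, and stop at a fixed point.

In a generator of $\Phi_k(V_k)=V_k$, (A.2) allows each $w_i$ to be replaced by its projection on $V_k$. Hence $\Phi_1(V_k)=V_k$.

If a unit vector $e$ is orthogonal to $\Phi_1(\mathbb R^r)$, then $e^\perp$ is $k$-closed for every $k$. The normal law is determined by its moments, so this contradicts (C4). ∎

Call $A$ *dissipative* if $A+A'$ is negative semidefinite. For such $A$, set $M=e^{tA}$ and

$$S_tq(y\mid z,u)=E\,q\{y\mid z,M'u+(I-M'M)^{1/2}\xi\},\qquad\xi\sim N(0,I_r).$$

This is the conditional density of $Y$ given $Z$ and a standard normal vector $\widetilde U$ that is jointly normal with $U$, has $\operatorname{cov}(\widetilde U,U)=M$, and is otherwise uninformative.

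**Lemma 2.** *The path $t\mapsto S_tq_{t,h}$ is differentiable in quadratic mean at $0+$, with score $g_h+\gamma_A$.*

*Proof.* The operators $S_t$ form an Ornstein–Uhlenbeck semigroup. It is positive, preserves integrals and is strongly continuous on $L^1(\mu)$. Multiplying $q_0$ by smooth cutoffs in $u$ and using (C3) shows that $q_0$ is in the domain of the generator, which maps it to $\gamma_Aq_0$. Thus

$$S_tq_0-q_0=\int_0^tS_x(\gamma_Aq_0)\,dx .$$

The Cauchy–Schwarz inequality gives $\{S_x(\gamma_Aq_0)\}^2\le S_x(\gamma_A^2q_0)\,S_xq_0$. Therefore

$$\|\sqrt{S_tq_0}-\sqrt{q_0}\|\le\tfrac t2(E\gamma_A^2)^{1/2}.$$

Markov operators contract Hellinger distance, so

$$\|\sqrt{S_tq_{t,h}}-\sqrt{S_tq_0}\|\le\tfrac t2(Eg_h^2)^{1/2}+o(t).$$

In $L^1(\mu)$ we have $(S_tq_0-q_0)/t\to\gamma_Aq_0$ and $S_t(q_{t,h}-q_0)/t\to g_hq_0$. After division by $t$, the two differences of square roots therefore converge almost everywhere, along subsequences, to $\gamma_A\sqrt{q_0}/2$ and $g_h\sqrt{q_0}/2$. Their norms are asymptotically no larger than the norms of these limits. Hence they converge in $L^2(\mu)$. ∎

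Under $S_tq_0$, the mean of $\tau\mathbf H_\nu$ is $(e^{tA})^{\otimes\nu}\mathcal T_{\tau,\nu}$, and its second moment is bounded in $t$. Lemma 2 thus yields

$$E\{\tau\mathbf H_\nu(U)\gamma_A\}=\frac d{dt}\Big|_{t=0}(e^{tA})^{\otimes\nu}\mathcal T_{\tau,\nu}.\tag{A.3}$$

By linearity, this holds for every matrix $A$.

### A.2 Proof of Proposition 1

For a variable of bounded variance, the median of $\lceil8\log(1/\delta)\rceil$ group means has error at most $C\{\log(1/\delta)/n_0\}^{1/2}$ with probability $1-\delta$ (Lugosi and Mendelson, 2019).

Consider a round of order $j$, conditionally on its input $F$. By (A.1), the population version $\Gamma$ of $\widehat\Gamma$ has at most $Cs^j$ nonzero entries. A union bound and the thresholding give $\|\widehat\Gamma-\Gamma\|\le C\epsilon_j$ with probability at least $1-1/p$. We work on these finitely many events.

Again by (A.1), $\Gamma=B\Gamma_0$ and $\Gamma_0\Gamma_0'=\Lambda_j(B'FF'B)$, where $\Lambda_j$ is a fixed polynomial map on $r\times r$ matrices. The range of $\Lambda_j(\Pi_V)$ is $\Phi_j(V)$. If $F$ has error $\delta=o(1)$ for $V$, then

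$$\|\widehat\Gamma\widehat\Gamma'-B\Lambda_j(\Pi_V)B'\|\le C(\delta+\epsilon_j).$$

By the Davis–Kahan theorem, the output has error at most $C(\delta+\epsilon_j)$ for $\Phi_j(V)$. Hence, in case (a), Step I has error $O(\epsilon_k)$, which is polynomially small.

Now consider a round of order one with $V=V_k$. The columns of $B'F$ have $V^\perp$-components of size at most $\delta$. By (A.2), a nonzero contribution to $(I-\Pi_V)\Gamma_0$ contains at least $k$ such components. Thus

$$\|\widehat\Gamma-B\Pi_V\Gamma_0\|\le C(\delta^k+\epsilon_1).$$

Since $\Phi_1(V)=V$, the $v$th singular value of $\Pi_V\Gamma_0$ is bounded away from zero. The new error is therefore at most $C(\delta^k+\epsilon_1)$. For $k\ge2$, a fixed number of rounds reduces it to $O(\epsilon_1)$. For $k=1$ it has that order from the start.

In case (b), the net has logarithmic cardinality $O(s\log p)$, so all estimates in Step I have error $O(\epsilon_1)=o(1)$. The population criterion satisfies

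$$\sum_{\mathcal D}\|(F'B)^{\otimes\nu}\mathcal T_{\tau,\nu}\|^2\le\operatorname{tr}\{B'FF'B\,\Lambda_1(I)\},$$

and it equals $\operatorname{tr}\Lambda_1(I)$ at $F=B$. By Lemma 1, $\Lambda_1(I)$ is positive definite. The selected frame therefore has $B'FF'B\to I$, so its error tends to zero. Since $I-\Pi_V=0$, each subsequent round has error $O(\epsilon_1)$. ∎

### A.3 Proof of Theorems 1(b) and 2(b)

*Choice of $\psi_J$.* A dense linear subspace meets a closed subspace of finite codimension in a dense subset of the latter. We may therefore choose $\psi_J\to\psi$ in $L^2$ with $E\psi_J=0$ and $E\psi_J\gamma_A=0$ for all $A\in\mathfrak A(V)$. By (A.3), the second property says that

$$\frac d{dt}\Big|_{t=0}w_J(e^{tA}\cdot\mathbf t_0)=0,\qquad A\in\mathfrak A(V).\tag{A.4}$$

Both properties survive composition with $R\in\mathcal G_V$, because $Re^{tA}\cdot\mathbf t_0=e^{tRAR'}\cdot\mathbf t_0$. Averaging over the compact group $\mathcal G_V$ makes $\psi_J$ invariant. It preserves convergence because $\psi$ is invariant.

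The group $\mathcal G_V$ is the set of orthogonal matrices that fix all the tensors $E\tau\mathbf H_\nu(U_V)$. By Hilbert's basis theorem, finitely many of these polynomial equations suffice. We enlarge $\mathcal D_J$ so that $\mathcal G_V$ is exactly the orthogonal stabilizer of $\mathbf t_0$.

*Expansion for fixed $J$.* Work under $\eta_0$, along any sequence $B_n$, and suppose $V\ne\{0\}$. Let $\delta=O_P(\epsilon_1)$ be the error of $F$, and put $M=F'B_V$. Then

$$\|F'B_\perp\|\le\delta,\qquad\|F'-MB_V'\|\le\delta,\qquad\|I-M'M\|\le\delta^2 .$$

Let $\bar{\mathbf t}$ be the version of $\widehat{\mathbf t}$ computed from the true $U_V$. The summands of $\widehat{\mathbf t}-M\cdot\bar{\mathbf t}$ are

$$\tau(Y,Z)\{(F')^{\otimes\nu}-(MB_V')^{\otimes\nu}\}\mathbf H_\nu(W).$$

Given $F$, their second moments are $O(\delta^2)$. Their means vanish if $V=\mathbb R^r$. Otherwise the means are $O(\delta^{k+1})$ by (A.2), and this is $o_P(n^{-1/2})$ when $(k+1)(1-a-b)>1$. Hence

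$$\widehat{\mathbf t}=M\cdot\bar{\mathbf t}+o_P(n^{-1/2}).\tag{A.5}$$

If $a+b<1/2$, then $\delta^2=o_P(n^{-1/2})$, and we replace $M$ in (A.5) by its orthogonal polar factor. In either regime, $M$ is feasible in Step III with probability tending to one.

Put $N=\widehat M^{-1}M$. Minimality and (A.5) give $N\cdot\mathbf t_0-\mathbf t_0=O_P(n^{-1/2})$. The matrix $N$ is within $o_P(1)$ of the orthogonal group. By compactness, $N=N_1R$ with $R\in\mathcal G_V$ and $N_1\to I$ in probability. Consequently

$$\widehat\theta-\theta_0=w_J(N_1\cdot\mathbf t_0-\mathbf t_0)+w_J\{R\cdot(\bar{\mathbf t}-\mathbf t_0)\}+o_P(n^{-1/2}).$$

Consider the map $N_1\mapsto N_1\cdot\mathbf t_0$ on the orthogonal group if $a+b<1/2$, and on the general linear group otherwise. As an orbit map it has constant rank. It therefore sends a neighborhood of $I$ onto a smooth submanifold, whose tangent space at $\mathbf t_0$ is annihilated by $w_J$ according to (A.4). The first term above is thus $O(\|N_1\cdot\mathbf t_0-\mathbf t_0\|^2)=O_P(1/n)$.

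By invariance, the second term is the sample mean of $\psi_J$. Only $o(n)$ observations were used in Steps I and II, so

$$\sqrt n(\widehat\theta-\theta_0)=n^{-1/2}\sum_{i=1}^n\psi_J(Y_i,Z_i,U_{V,i})+o_P(1).\tag{A.6}$$

For $V=\{0\}$, (A.6) is immediate.

*Conclusion.* Expansion (A.6) is uniform over $\mathcal B_n$ for each $J$. It remains valid for $J_n\to\infty$ slowly enough, and then $\psi_{J_n}$ may be replaced by $\psi$. By (C2), the log likelihood ratio for the direction $h$ is $n^{-1/2}\sum_ig_h(Y_i,Z_i,U_i)-Eg_h^2/2+o_P(1)$, whatever $B$ is. Le Cam's third lemma and $E\psi g_h=\dot\theta_h$ show that $\widehat\theta$ attains $\sigma^2(V)$.

A round of order $k$ takes polynomial time. Step III is a grid search in dimension at most $r^2$, with cost $C_J$ times a fixed polynomial. Taking $J_n$ so that also $C_{J_n}\le n$ proves the claim on running time. ∎

### A.4 Least favorable indices

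Fix $V$, $h\in\mathcal H$ and a dissipative $A\in\mathfrak A(V)$. Let $M$ be the restriction of $e^{A/\sqrt n}$ to $V$. Put $s_0=\lfloor s/(2r)\rfloor$ and $p_0=\lfloor p/(4s)\rfloor$.

Let $\widetilde U$ be the first $v$ coordinates of $W$. Among the other coordinates, form $rs_0$ disjoint pools of size $p_0$, indexed by $l\le r$ and $j\le s_0$. Place the pools with $l>v$ in the last $\lfloor p/2\rfloor$ coordinates, which we call the second half. Place the other pools in the first half. From each pool draw a label $\pi(l,j)$ uniformly and independently, once for the whole sample. Define

$$\xi_l=s_0^{-1/2}\sum_{j\le s_0}W_{\pi(l,j)},\qquad U_V=M'\widetilde U+(I-M'M)^{1/2}(\xi_l)_{l\le v},\qquad U_\perp=(\xi_l)_{l>v}.$$

For large $n$, this defines a random $B\in\mathcal B_n$. We compare three laws of the sample under $\eta_{n^{-1/2},h}$.

- Under $\mathbb P$, the sample is generated with this random $B$.
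- Under $\mathbb Q$, the selected variables that enter $U_\perp$ are replaced, in generating $Y$, by unobserved independent normal variables.
- Under $\mathbb Q^*$, all selected variables are replaced in this way.

If $a+b<1/2$, then $M$ is orthogonal and $\mathbb Q=\mathbb Q^*$.

**Lemma 3.** *If $a+b>1/2$, then $\|\mathbb Q-\mathbb Q^*\|_{TV}\to0$. If $a+b>1$, then also $\|\mathbb P-\mathbb Q\|_{TV}\to0$.*

*Proof.* We replace the selected variables one pool at a time. There are at most $s\le n$ steps, so it suffices to bound each by $O(n^{-2})$. By convexity, we may fix the labels of the other pools.

Let $x$ be the selected variable of the current pool in one observation, and let $O$ be the observed variables outside that pool. The variable $x$ enters $U$ with a coefficient vector of squared length $O(n^{-1/2}/s_0)$ in the first assertion, and $1/s_0$ in the second. Let $L(O,x)$ be the density of $(O,x)$ relative to the product of its marginals. We write $E_\times$ for expectation under that product.

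Integrating out unobserved variables cannot increase Fisher information. By (C3), for some $\delta>0$,

$$\iota:=E(\partial_x\log L)^2\le n^{b-\delta-1},$$

where, in this proof, $E$ and $P$ refer to the joint law. Given $O$, the mean of $\sqrt L$ over normal $x$ is at most one, and its second moment is one. The Gaussian Poincaré inequality thus gives

$$E_\times(\sqrt L-1)^2\le2E_\times\operatorname{var}(\sqrt L\mid O)\le\iota/2 .$$

Let $\phi$ be the normal density. The conditional density of $x$ given $O$ is $L\phi$. Its supremum is at most $\int|\partial_x(L\phi)|\,dx$, whose mean is at most $1+\sqrt\iota\le2$. Also $P\{\phi(x)<n^{-4}\}\le n^{-3}$ for large $n$. Markov's inequality now gives $P(L>n^7)\le3n^{-3}$.

Put $\lambda=1/\log n$. For all $y\ge0$,

$$y^{1+\lambda}1\{y\le n^7\}\le1+(1+\lambda)(y-1)+4e^7(\sqrt y-1)^2 .$$

For $y\le4$ this follows from $y^\lambda\le1+\lambda(y-1)$. For $4<y\le n^7$ it follows from $y^\lambda\le e^7$ and $y\le4(\sqrt y-1)^2$. Taking $E_\times$ gives $E(L^\lambda;L\le n^7)\le1+C\iota$. For the product $L^{(n)}$ over the sample, we obtain

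$$P(L^{(n)}>\sqrt{p_0})\le3n^{-2}+\exp\Big(Cn\iota-\frac{\log p_0}{2\log n}\Big)=O(n^{-2}).$$

We finish by the soft covering argument of information theory (Han and Verdú, 1993). The likelihood ratio between the laws before and after the replacement is the average of $p_0$ copies of $L^{(n)}$, one for each coordinate of the pool. After the replacement, and given $O_1,\ldots,O_n$, these copies are independent with mean one. Split each at the level $\sqrt{p_0}$, and bound the variance of the lower parts. The $L^1$ distance of the average from one is then at most

$$2P(L^{(n)}>\sqrt{p_0})+p_0^{-1/4}=O(n^{-2}).\qquad∎$$

**Lemma 4.** *Suppose $V$ is $k$-closed and $(k+1)a+b>1$. There is $\kappa>0$, depending only on $(a,b,k)$, such that for all large $n$, every statistic $T$ of degree $D=\lfloor n^\kappa\log p\rfloor$ and every $K<\infty$ satisfy*

$$E_{\mathbb P}T^2\ge E_{\mathbb Q}(T^2\wedge K)-Kp^{-1/10}.$$

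*Proof.* Let $H_\alpha$ be the orthonormal Hermite polynomials on $V^\perp$. Let $E_n$ denote expectation under $\eta_{n^{-1/2},h}$. Define

$$e_\alpha=E_n\{H_\alpha(U_\perp)\mid Y,Z,U_V\},\qquad\lambda_\alpha^2=E_ne_\alpha^2\le1 .$$

*Step 1: low orders.* We claim that

$$\lambda_\alpha^2=O(n^{b/2-1}),\qquad1\le|\alpha|\le k.\tag{A.7}$$

Write $H_\alpha=H^{(1)}+H^{(2)}$ with $H^{(1)}=H_\alpha1\{|H_\alpha|\le n^{b/4}\}$. Then $\|H^{(2)}\|_2=O(1/n)$. Let $e=E_n(H^{(1)}\mid Y,Z,U_V)$, and let $x$ and $y$ be its $L^2$ norms under the perturbed and base laws. Put

$$\delta=n^{b/4}\big\|\sqrt{q_{n^{-1/2},h}}-\sqrt{q_0}\big\|+\|H^{(2)}\|_2=O(n^{b/4-1/2}).$$

Since $|e|\le n^{b/4}$, we have $y\le x+\delta$. Closedness gives $E(eH^{(1)})=-E(eH^{(2)})$. Changing measure by the Cauchy–Schwarz inequality, we find

$$x^2=E_n(eH^{(1)})\le\delta(x+y)\le\delta(2x+\delta).$$

Thus $x\le3\delta$ and $\lambda_\alpha\le4\delta$, which proves (A.7).

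*Step 2: comparison of squares.* Let $\mathcal O$ consist of the first-half labels and all data except the second-half coordinates. It has the same law under $\mathbb P$ and $\mathbb Q$. Fix $\mathcal O$, and take norms and inner products under the standard normal law of the second half. Hermite expansion of the polynomial $T^2$ gives

$$E_{\mathbb P}(T^2\mid\mathcal O)=\|T\|_2^2+\sum_{j=1}^{2D}\langle T^2,L_j\rangle,\qquad L_j=E_\pi\sum_{|\alpha_1|+\cdots+|\alpha_n|=j}\ \prod_{i=1}^ne_{\alpha_i,i}H_{\alpha_i}(U_{\perp,i}).$$

Here $e_{\alpha,i}$ is $e_\alpha$ at observation $i$, and $E_\pi$ averages over the second-half labels.

Gaussian hypercontractivity states that $\|g\|_t\le(t-1)^{j/2}\|g\|_2$ for a polynomial of degree $j$ and $t\ge2$ (Janson, 1997, Chapter 5). As in the level-$j$ inequalities of O'Donnell (2014), we combine it with Hölder's inequality, using the conjugate exponents $1+2D/j$ and $1+j/(2D)$. This yields

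$$|\langle T^2,L_j\rangle|\le(1+j/D)^D(2D/j)^{j/2}\|T\|_2^2\|L_j\|_2 .$$

It follows that

$$E_{\mathbb P}(T^2\mid\mathcal O)\ge(1-\Delta)_+E_{\mathbb Q}(T^2\mid\mathcal O),\qquad\Delta=\sum_{j=1}^{2D}(2e^2D/j)^{j/2}\|L_j\|_2.\tag{A.8}$$

*Step 3: the size of $\Delta$.* Take two independent draws of the labels. Let $\rho_l$ be the correlation between the two versions of $\xi_l$, and let $J$ be the number of second-half pools in which the draws agree. Then $0\le\rho_l\le J/s_0$. By orthogonality, $E\|L_j\|_2^2$ is the expected coefficient of $x^j$ in

$$\Big(1+\sum_{\alpha\ne0}\lambda_\alpha^2\rho^\alpha x^{|\alpha|}\Big)^n .$$

All coefficients are nonnegative. Hence, for every $x>0$,

$$E\|L_j\|_2^2\le E(J^j)\,x^{-j}\exp\Big\{n\sum_{\alpha\ne0}\lambda_\alpha^2(x/s_0)^{|\alpha|}\Big\}.$$

Choose $\kappa>0$ with $1-(k+1)(a-2\kappa)<b$, and take $x=n^{2\kappa}$. By (A.7), the exponent is $O(n^{b/2})+O\{n(x/s_0)^{k+1}\}=o(\log p)$.

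For large $n$, $P(J\ge i)\le(s/p_0)^i\le p^{-i/2}$. Since $i^jp^{-i/4}\le\{4j/(e\log p)\}^j$, we get $E(J^j)\le2p^{-1/4}\{4j/(e\log p)\}^j$. Combining these bounds,

$$(2e^2D/j)^jE\|L_j\|_2^2\le p^{-1/5}\Big(\frac{8eD}{x\log p}\Big)^j\le p^{-1/5}4^{-j}.$$

So $E\Delta\le p^{-1/10}$, and (A.8) proves the lemma. ∎

### A.5 Proof of Theorems 1(a) and 2(a)

Take $V$ as in Theorem 1, or $V=V_k$ for Theorem 2, and fix $K<\infty$. The supremum of the risk over $B$ is at least the risk under $\mathbb P$. We pass from $\mathbb P$ to $\mathbb Q$ as follows.

- If $V=\mathbb R^r$, the two laws are equal.
- If $a+b>1$, we use Lemma 3.
- For Theorem 2, we apply Lemma 4 to $\sqrt n(T-\theta_{n,h})$.

We then pass to $\mathbb Q^*$ by Lemma 3, or by equality if $a+b<1/2$. In every case the relevant risk is at least

$$E_{\mathbb Q^*}\{n(T-\theta_{n,h})^2\wedge K\}-o(1).$$

Under $\mathbb Q^*$, the data consist of $n$ copies of $(Y,Z,\widetilde U)$ and independent noise of known law. The law of $(Y,Z,\widetilde U)$ is a marginal of $S_tq_{t,h}$ at $t=n^{-1/2}$. Marginalization preserves differentiability in quadratic mean and replaces the score by its conditional expectation (van der Vaart, 1998, Section 25.5). By Lemma 2, the score is $E(g_h+\gamma_A\mid Y,Z,U_V)$.

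Now take any $h$ with $\dot\theta_h\ne0$ and any $A\in\mathfrak A(V)$, not necessarily dissipative. Let $\iota$ be the denominator in (2.3). Given $x_0>0$, choose $c\ge0$ so that $xA-c\Pi_V$ is dissipative for all $|x|\le x_0$. When $a+b<1/2$, take $c=0$. Apply the construction to the pairs $(xh,\,xA-c\Pi_V)$.

Their scores are affine in $x$. The experiments indexed by $|x|\le x_0$ therefore converge to the observation of one $N(x\sqrt\iota,1)$ variable. The rescaled targets $\sqrt n(\theta_{n,xh}-\theta_0)$ converge to $x\dot\theta_h$.

By the Hájek–Le Cam minimax theorem (Le Cam and Yang, 2000), the supremum over finite parameter sets of the limiting maximal risk is at least the minimax risk of the limit experiment. As $x_0\to\infty$, the latter tends to $E(\dot\theta_h^2\zeta^2/\iota\wedge K)$, which is read as $K$ if $\iota=0$. Taking the supremum over $(h,A)$ proves Theorem 1(a) for finite $K$. Letting $K\to\infty$ gives the remaining case and Theorem 2(a). ∎

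### A.6 Proofs of the corollaries

Conditions (C2)–(C4) follow in these models by direct differentiation. In (4.7), the derivatives of the density divided by the density are conditional expectations of polynomials in $(\zeta,\varepsilon)$ with bounded coefficients.

*Proof of Corollary 1.* Put $e=(Y-G)G'/\{G(1-G)\}$, evaluated at $S$. Then

$$g_h=e(h_1Z+h_2U),\qquad\dot\theta_h=h_1,\qquad\gamma_1=e(cU-c^2G''/G').$$

For the probit link, $G''/G'=-S$. Thus $\gamma_1=g_h$ for an $h$ with $h_1=c^2\vartheta\ne0$, and (2.3) is infinite once $A=-1$ is allowed. Without $\gamma_1$, the Fisher information is nonsingular.

For the logistic link, $G''/G'=-\tanh(S/2)$ and $E(e^2\mid X)=G'(S)$. The variable $S^\perp=(cZ-\vartheta U)/(\vartheta^2+c^2)^{1/2}$ is standard normal and independent of $S$. The scores can be written as $e\{xS+yS^\perp+t\tanh(S/2)\}$, with

$$\dot\theta=x\vartheta+yc/(\vartheta^2+c^2)^{1/2}.$$

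Here $t=0$ if $a+b<1/2$, and $t$ is free otherwise. Minimizing the squared norm over the permitted $t$ gives $x^2E\{G'(S)S^2\}/\varrho+y^2EG'(S)$. Maximizing the ratio over $(x,y)$ gives (4.5).

We have $1<\varrho<\infty$ because $S$ and $\tanh(S/2)$ have the same sign and are not proportional. Finally, $V_1=\mathbb R$ and $\mathcal G_{\mathbb R}$ is trivial, so Theorem 2(b) applies with $k=1$. ∎

*Proof of Corollary 2.* The group $\mathcal G_{\mathbb R}$ is nontrivial only if $f_2$ is even. In that case reflection preserves the space of scores and $\dot\theta$. Admissibility therefore follows from finiteness of the bound.

(a) Scores for the mean have the form $\dot\mu_h(Z)\varepsilon/f_2(U)$, where $\dot\mu_h$ is the derivative of the regression function. They are odd in $\varepsilon$, while $\gamma_1$ and the scores for $f_2$ are even. Conditioning on $(Y,Z)$ preserves these parities in the residual. The two formulas follow, with

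$$\mathcal I=E\big[\{E(\varepsilon/f_2\mid f_2\varepsilon)\}^2\big].$$

This is strictly less than $Ef_2^{-2}$, since $f_2(U)$ is not a function of $f_2(U)\varepsilon$.

(b) Given $X$, every model score is a linear combination of the three scores for the values of $f_1$, $f_2$ and $f_3$. Let $e=Y-E(Y\mid X)$ and $\mu_j=E(e^j\mid X)$. Then $\mu_3=-c_3f_2^3$ for a constant $c_3>0$. The function

$$\psi_3=-(e^3-3\mu_2e-\mu_3)/(3c_3f_2^2)$$

has conditional covariances $0,1,0$ with those three scores. Hence $E\psi_3g_h=\dot\theta_h$, and the bound is finite for $a+b<1/2$.

Write $\lambda$ for the value of $f_2$. Modulo the three scores, $\gamma_1$ equals $-f_2'^2\,\partial_\lambda^2q_0/q_0$. Let $\chi(t)$ be the conditional moment generating function of $Y$. As $t\to-\infty$, its three first derivatives in the parameters are $O(t^2)\chi$, whereas $\partial_\lambda^2\chi\sim\lambda^2t^4\chi$. So $\partial_\lambda^2q_0/q_0$ is not in the span of the three scores.

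Since $f_2$ is not constant, $\gamma_1$ has a nonzero residual $\tilde\gamma$ after conditional projection on that span. The function $\psi_3-\tilde\gamma E(\psi_3\gamma_1)/E\tilde\gamma^2$ represents $\dot\theta$ and is orthogonal to $\gamma_1$. Thus the bound is also finite for $a+b>1/2$.

Suppose finally that $\sigma^2(\{0\})<\infty$, with influence function $\psi(Y,Z)$. For $x>0$, put

$$\Psi(x)=E\psi(f_1-x+f_3\varepsilon,Z).$$

The density of $f_2(U)|\zeta|$ is bounded below on compact subsets of $(0,\infty)$. By Fubini's theorem, $\Psi$ has a locally absolutely continuous version with

$$\Psi'(x)=-E\{\psi(f_1-x+f_3\varepsilon,Z)\,\varepsilon/f_3\}.$$

The function $\Omega(\lambda)=E\Psi(\lambda|\zeta|)$ is $1/\lambda$ times a Laplace transform in $1/(2\lambda^2)$. It converges absolutely, and is analytic, for $0<\lambda<\sup f_2$. Its derivative is $E\{\Psi(\lambda|\zeta|)(\zeta^2-1)\}/\lambda$.

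A perturbation $h_2$ of $f_2$ has score $E\{h_2(U)(\zeta^2-1)/f_2(U)\mid Y,X\}$ and $\dot\theta=Eh_2(U)$. As $h_2$ is arbitrary, $\Omega'\{f_2(u)\}=1$ whenever $f_2(u)<\sup f_2$. These values of $f_2$ fill an interval, so $\Omega'\equiv1$ by analyticity. Uniqueness of Laplace transforms gives $\Psi(x)=\text{const}+\sqrt{\pi/2}\,x$.

Adding a constant to $f_1$ has score $E(\varepsilon/f_3\mid Y,X)$ and $\dot\theta=0$. But

$$E(\psi\,\varepsilon/f_3)=-E\Psi'\{f_2(U)|\zeta|\}=-\sqrt{\pi/2},$$

a contradiction. ∎

## References

Bellec, P.C., Zhang, C.H., 2022. De-biasing the lasso with degrees-of-freedom adjustment. Bernoulli 28, 713–743.

Bickel, P.J., Klaassen, C.A.J., Ritov, Y., Wellner, J.A., 1993. Efficient and Adaptive Estimation for Semiparametric Models. Johns Hopkins University Press.

Cai, T.T., Guo, Z., 2017. Confidence intervals for high-dimensional linear regression: minimax rates and adaptivity. Ann. Statist. 45, 615–646.

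Cai, T.T., Guo, Z., Ma, R., 2023. Statistical inference for high-dimensional generalized linear models with binary outcomes. J. Amer. Statist. Assoc. 118, 1319–1332.

Chen, S., Wu, B., Lu, M., Yang, Z., Wang, T., 2026. Can neural networks achieve optimal computational-statistical tradeoff? An analysis on single-index model. arXiv:2606.15219.

Chesher, A., 1991. The effect of measurement error. Biometrika 78, 451–462.

Damian, A., Lee, J.D., Bruna, J., 2025. The generative leap: sharp sample complexity for efficiently learning Gaussian multi-index models. arXiv:2506.05500.

Damian, A., Pillaud-Vivien, L., Lee, J.D., Bruna, J., 2024. Computational-statistical gaps in Gaussian single-index models. arXiv:2403.05529.

Diakonikolas, I., Iakovidis, G., Kane, D.M., Zarifis, N., 2025. Robust learning of multi-index models via iterative subspace approximation. arXiv:2502.09525.

Eftekhari, H., Banerjee, M., Ritov, Y., 2021. Inference in high-dimensional single-index models under symmetric designs. J. Mach. Learn. Res. 22, 1–63.

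Han, T.S., Verdú, S., 1993. Approximation theory of output statistics. IEEE Trans. Inform. Theory 39, 752–772.

Ingster, Y.I., Tsybakov, A.B., Verzelen, N., 2010. Detection boundary in sparse regression. Electron. J. Stat. 4, 1476–1526.

Janková, J., van de Geer, S., 2018. Semiparametric efficiency bounds for high-dimensional models. Ann. Statist. 46, 2336–2359.

Janson, S., 1997. Gaussian Hilbert Spaces. Cambridge University Press.

Javanmard, A., Montanari, A., 2018. Debiasing the lasso: optimal sample size for Gaussian designs. Ann. Statist. 46, 2593–2622.

Kunisky, D., Wein, A.S., Bandeira, A.S., 2019. Notes on computational hardness of hypothesis testing: predictions using the low-degree likelihood ratio. arXiv:1907.11636.

Le Cam, L., Yang, G.L., 2000. Asymptotics in Statistics: Some Basic Concepts, 2nd ed. Springer.

Lin, H., Zhao, S., Liu, L., Zhang, W., 2023. Structured ultrahigh dimensional multiple-index models with efficient estimation in computation and theory. Statist. Sinica. doi:10.5705/ss.202021.0009.

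Lugosi, G., Mendelson, S., 2019. Mean estimation and regression under heavy-tailed distributions: a survey. Found. Comput. Math. 19, 1145–1190.

O'Donnell, R., 2014. Analysis of Boolean Functions. Cambridge University Press.

Ritov, Y., Bickel, P.J., 1990. Achieving information bounds in non and semiparametric models. Ann. Statist. 18, 925–938.

Schramm, T., Wein, A.S., 2022. Computational barriers to estimation from low-degree polynomials. Ann. Statist. 50, 1833–1858.

van de Geer, S., Bühlmann, P., Ritov, Y., Dezeure, R., 2014. On asymptotically optimal confidence regions and tests for high-dimensional models. Ann. Statist. 42, 1166–1202.

van der Vaart, A.W., 1998. Asymptotic Statistics. Cambridge University Press.

Verzelen, N., Gassiat, E., 2018. Adaptive estimation of high-dimensional signal-to-noise ratios. Bernoulli 24, 3683–3710.

Xie, J., Huang, D., 2026. Linear functional testing with general loadings in sparse regression: separation rates and computational barriers. arXiv:2605.21360.

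Zhang, C.H., Zhang, S.S., 2014. Confidence intervals for low dimensional parameters in high dimensional linear models. J. R. Stat. Soc. Ser. B 76, 217–242.
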